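# Runtime Lower Bounds for Stochastic Multi-Period Last-Mile Ride-Sharing Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Agussurja, Cheng, and Lau model last-mile ride-sharing as a Markov decision process in which independent batches of at most $M$ requests arrive for $N$ zones, and each request can be deferred once. On a grid of width proportional to $\epsilon$, their runtime bound contains the factor $(M/\epsilon)^{4N+2}$. We ask how far this exponent can be reduced if the optimal cost per period must be found to within a fixed fraction of the cost of deferring $\epsilon$ passengers. For the long-run average cost, we prove without any complexity assumption that no deterministic algorithm attains the exponent $N/2-c$, where $c$ is an absolute constant and $N$ is sufficiently large. Under the Strong Exponential Time Hypothesis, the exponent $N-c$ is unattainable, even for discounted costs with a polynomial effective horizon. Both bounds hold with a constant number of vehicles and all travel times equal to one. The hard instances have an explicit list of possible batches, a fully loaded fleet, a capacity that grows with $M$, and no dropped requests. For such discounted instances with $\epsilon=1$, an algorithm that selects and routes jointly attains the exponent $N+O(1)$.

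## 1 Introduction

A shared last-mile service collects passengers at a transit station and takes them to nearby destinations. Whenever a train arrives, the operator must decide who is scheduled now and who waits for the next batch. Waiting is costly, but it can produce fuller vehicles and shorter routes.

Agussurja et al. (2018) formulate this decision as a Markov decision process (MDP) with two levels. The upper level selects requests, and the lower level routes them. Their Proposition 4 bounds the runtime of $\eta$ iterations of their algorithm by $O(\eta K^2(M/\epsilon)^{4N+2}\log M)$ for $K$ vehicles. They identify the number of zones as a bottleneck and keep it small.

There are reasons to hope that a better method could remove this bottleneck. Batches are independent and identically distributed, all trips start at one hub, and no request stays in the state for more than two periods. We show that the bottleneck remains, even when all locations are equally far apart. Although each request soon leaves the backlog, the number of deferred requests in a zone can store information indefinitely. A fully loaded fleet can be forced to compute with this information.

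A runtime lower bound needs an accuracy requirement. We allow an error per period of one fifth of the cost of deferring $\epsilon$ passengers, which is the scale of a grid of width $\epsilon$. Throughout, algorithms are deterministic, the possible batches are listed explicitly, capacity is part of the input, and requests cannot be dropped. Our contributions are as follows, where $c$ is an absolute constant and $N$ is fixed and sufficiently large:

- **An unconditional bound.** No algorithm estimates the optimal average cost, or finds a near-optimal first decision, in time $O((M/\epsilon)^{N/2-c})$. The same holds for exact threshold decisions about the discounted cost, for any fixed discount factor in $[1/2,1)$ (Theorem 1).

- **A sharper conditional bound.** Under the Strong Exponential Time Hypothesis (SETH), no algorithm estimates the optimal cost in time $O((M/\epsilon)^{N-c})$. This holds even for discounted costs with an effective horizon polynomial in $M/\epsilon$ (Theorem 2).

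- **A matching algorithm.** Suppose that $\epsilon=1$, the fleet has constant size, and the travel times, period length, number of batches, and effective horizon are polynomial in $M$. By selecting and routing jointly, one can estimate the discounted cost in time $M^{N+O(1)}$ (Theorem 3).

## 2 Literature Review

The model is a variant of the delivery dispatching problem of Minkoff (1993). Work on this problem usually motivates approximation by counting states, which does not limit algorithms that avoid enumeration. We know of no earlier lower bound on the exponent for the last-mile model.

Hardness results exist for neighboring problems. Papadimitriou et al. (2021) show that the optimal online policy for a ride-hailing matching problem is PSPACE-hard to approximate within some constant factor. Their instances have a growing fleet and time-dependent arrivals. Baller et al. (2020) relate inventory routing on simple networks to pinwheel scheduling, which Fotakis et al. (2026) prove PSPACE-complete. These results give runtime bounds only under complexity assumptions. The closest unconditional result is that of Papadimitriou and Tsitsiklis (1999), who prove that controlling multiclass queueing networks is EXPTIME-complete. There, jobs circulate in a network that is part of the input. Here, the network carries no information, each passenger is served once, and the number of zones is fixed.

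In fixed dimension, Adachi et al. (1984) obtain unconditional polynomial lower bounds for pebble games. Künnemann et al. (2023) give nearly tight conditional exponents for bounded vector addition systems, and Bringmann et al. (2026) give tight conditional bounds for bin packing and scheduling.

We use several established techniques. The plan of simulating a machine by a game and then diagonalizing follows Adachi et al. (1984); see Cook and Reckhow (1973) for diagonalization on random-access machines. Checking a computation backward by challenges is due to Chandra et al. (1981), and Condon (1989) studies such games with a random opponent. We simulate tapes by counters (Fischer et al. 1968) and zero tests by complementary counters (Lipton 1976). Certifying many tests by one sum resembles the controlling counter of Czerwiński and Orlikowski (2021). Encoding constraints in the digits of item sizes is common in bin packing reductions (Jansen et al. 2013). Our algorithm uses post-decision states (Powell 2011) and splits a decision into small steps (Bertsekas and Tsitsiklis 1996).

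The new part is the embedding into ride-sharing. It uses one zone per memory cell and a constant number of further zones, and it turns any significant deviation into a permanent cost.

## 3 Two-Level Planning Framework

Section 3.1 illustrates the mechanism behind the lower bounds, and Section 3.2 defines the model.

### 3.1 Motivating Example

Consider one vehicle of capacity 100, periods of length 5, and four zones, with all travel times equal to one. In every period, zones 1 and 2 each receive 99 requests, and zones 3 and 4 each receive one.

Carrying 200 passengers takes two round trips, or four time units. This leaves time for one additional stop. Since a request can be deferred only once, the vehicle must visit zones 3 and 4 alternately, delivering two passengers each time.

These two passengers take seats on the trip to zone 1 or on the trip to zone 2. In the first case, the backlog of zone 1 rises by one and that of zone 2 falls by one. In the second case, the reverse happens. If the backlog that should fall is already zero, a seat leaves empty, and the vehicle has no spare time to make up for it. The backlogs therefore behave as counters that the planner must keep nonnegative.

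### 3.2 MDP Formulation

We use the MDP in Section 3.2 of Agussurja et al. (2018), with each zone a single destination. The penalty for dropping a request is infinite, as in their case studies. We write $|x|$ for the sum of the entries of a vector $x$.

**Instances.** An instance has a hub, $N$ zones, integer travel times, $K$ vehicles of capacity $Q$, and an integer period length $T$. It lists $S$ batches, each a vector $y\in\mathbb N^N$ with $|y|\le M$. In each period $t=0,1,\dots$, a batch is drawn uniformly and independently. In a *unit instance*, all travel times between distinct locations equal one.

**State Space.** A state consists of the new batch $y$, the backlog $z$ deferred from the previous period, and the times $v\in\mathbb N^K$ at which the vehicles become available. Times are measured from the start of the current period. The initial backlog is given and has size at most $M$. Initially $v=0$.

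**Action Space and Cost Function.** The planner selects a new backlog $z'\le y$ and schedules the requests $z+y-z'$. A *plan* gives each vehicle $j$ a sequence of trips, run consecutively from time $v_j$. A trip leaves the hub with between one and $Q$ passengers, delivers them, and returns. The cost $\mathcal C_t$ of the period is $T|z'|$ plus the sum of the drop-off times. If vehicle $j$ finishes at time $f_j$, its next availability time is $\max\{0,f_j-T\}$.

**Policies.** Policies are deterministic and may depend on the history. A *two-level policy* chooses $z'$, and a fixed router returns a plan that minimizes the sum of the drop-off times. This is the routing objective in the appendix of Agussurja et al. (2018), and our results hold for every tie-breaking rule. A *joint policy* chooses both $z'$ and the plan.

**Objective.** The discounted and average costs per period are

$$J_\gamma=(1-\gamma)\,\mathbf E\sum_{t\ge0}\gamma^t\mathcal C_t\quad(\gamma<1),\qquad J_1=\limsup_{\eta\to\infty}\frac1\eta\,\mathbf E\sum_{t<\eta}\mathcal C_t .$$

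Let $V_\gamma^{\rm joint}\le V_\gamma^{\rm two}$ be their infima over the two classes of policies. For a positive integer $\epsilon$, an *$\epsilon$-estimate* is any value in

$$\left[\,V_\gamma^{\rm joint}-\epsilon T/5,\;\; V_\gamma^{\rm two}+\epsilon T/5\,\right].$$

An approximation of either optimum within $\epsilon T/5$ is an $\epsilon$-estimate. Our lower bounds therefore apply to both.

**Computation.** Algorithms are deterministic word-RAM programs with the usual instructions and words of $O(\log M)$ bits. When $N$ is fixed, both the algorithm and the constant factor in its runtime may depend on $N$.

## 4 Reduction Approach

The reduction has three layers:

1. *Loading games* describe the choices that a fully loaded fleet can make without waste.
2. *Transition systems* can be expressed as loading games by a suitable choice of sizes.
3. *Verifiers* are small-space programs that can be run on transition systems.

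### 4.1 Loading Games

A *loading game* has $n$ bins, $K$ parcels, and a finite set of scenarios. Each scenario $\omega$ specifies a vector $d(\omega)\in\mathbb N^n$ and positive integers $s_1(\omega),\dots,s_K(\omega)$. There is a number $P$ such that $|s(\omega)|=P$ and $|d(\omega)|=2P$ for all $\omega$. An initial vector $x^0\in\mathbb N^n$ and a scenario $\omega_{-1}$ are given.

In period $t$, the planner sees an independent uniform scenario $\omega_t$ and assigns each parcel $j$ to a bin $\phi(j)$. Parcel $j$ has size $s_j(\omega_{t-1})+s_j(\omega_t)$. The state becomes

$$x_i^{t+1}=x_i^t-d_i(\omega_t)+\sum_{j:\phi(j)=i}\bigl(s_j(\omega_{t-1})+s_j(\omega_t)\bigr).$$

The total $|x^t|$ is constant. Let $\tau$ be the first $t$ at which $x^t$ has a negative entry. The game is *safe* if some strategy has $\tau=\infty$ on every sequence of scenarios.

Given a game and a positive integer $\epsilon$, put

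$$T=2n+1,\qquad B=\epsilon(|x^0|+P),\qquad Q=32TB,\qquad M=nKQ.$$

We construct a unit instance with $K$ vehicles and $n+2K$ zones. There is one *heavy* zone for each bin and a pair of *light* zones for each parcel. The batch of scenario $\omega$ contains $KQ-\epsilon d_i(\omega)$ requests for heavy zone $i$ and $\epsilon s_j(\omega)$ requests for each zone of pair $j$. Every batch has size $M$.

The initial backlog is $\epsilon x_i^0$ in heavy zone $i$, $\epsilon s_j(\omega_{-1})$ in one zone of pair $j$, and zero in the other. Its size is $B$.

**Proposition 1** *Let $C=TB+nM+2\epsilon P$.*

*(i) If the game is safe, some two-level policy costs exactly $C$ in every period.*

*(ii) For every joint policy, there are a game strategy and a random time $\sigma\le\tau$ with the following properties. For $t<\sigma$, the backlog of each heavy zone satisfies $\lfloor z_i^t/\epsilon\rfloor=x_i^t$. For every $\gamma\in[1/2,1)$ and every sequence of scenarios,*

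$$(1-\gamma)\sum_{t\ge0}\gamma^t\mathcal C_t\ge C+\epsilon T\gamma^\sigma. \tag{1}$$

*Moreover, $J_1\ge C+\epsilon T\Pr(\sigma<\infty)$. Both parts also hold conditionally on $\omega_0$.*

**Proof.** At the start of period $t$, let $\beta_t=|z^t|-B$, and let $o_t$ be the total light backlog minus $\epsilon P$. Call a light zone *due* if its backlog is positive, and let $u_t$ be the number of due zones. We have $\beta_0=o_0=0$ and $u_0=K$. At all times $\beta_t\ge-B$ and $o_t\le B$. A plan carries at most $4\epsilon P\le4B$ light passengers.

*Step 1: The excess of a plan.* Define

$$E_t=nM+\sum_{\text{scheduled passengers}}\bigl(\text{drop-off time}-2n-\mathbf 1[\text{light}]\bigr).$$

The plan carries $M+\beta_t-\beta_{t+1}$ passengers, of whom $2\epsilon P+o_t-o_{t+1}$ are light. Hence

$$\mathcal C_t-C=\beta_{t+1}+2n\beta_t+o_t-o_{t+1}+E_t. \tag{2}$$

For $\mu=1,\dots,n$, call the $\mu$-th trip of a vehicle in this plan its $\mu$-th *slot*. A missing trip counts as a slot with $Q$ empty seats. Give each seat in slot $\mu$ the value $2n-2\mu+1$, plus its occupant's term in $E_t$ if it is occupied. Since $\sum_\mu(2n-2\mu+1)=n^2$, the excess $E_t$ is the sum of all seat values and the terms of passengers on later trips. Those passengers arrive at time $2n+1$ or later, so their terms are nonnegative.

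An empty seat has value at least one. An occupied seat at the $i$-th stop of a slot of vehicle $j$ has value at least $v_j+i-1-\mathbf 1[\text{light}]$.

Call a slot *bad* if it is missing, its first stop is light, or its vehicle has $v_j\ge1$. In a bad slot, seats of light passengers have value at least $-1$, and all other seats have value at least one. The slot's total is thus at least $Q-8B\ge Q/2$. In other slots, every seat has nonnegative value. Therefore $E_t\ge0$, and $E_t\ge Q/2$ if some slot is bad.

If $v^t\ne0$, there is a bad slot in period $t$. If $u_t>K$ and no slot is bad, the plan has $nK$ trips with a heavy stop and makes at least $u_t$ light stops. Its total length is then at least $2nK+u_t>KT$, so $v^{t+1}\ne0$. We conclude that

$$v^t\ne0\ \text{ or }\ u_t>K\quad\Longrightarrow\quad E_t+E_{t+1}\ge Q/2. \tag{3}$$

*Step 2: Proof of (i).* Suppose that $v^t=0$, the heavy backlog is $\epsilon x^t$, and one zone of each pair $j$ is due with backlog $\epsilon s_j(\omega_{t-1})$. Let $\phi$ be the move of a safe strategy.

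Defer all new requests for the light zones that are not due, and defer $\epsilon x_i^{t+1}$ requests for heavy zone $i$. This is allowed because $\epsilon x_i^{t+1}\le B\le KQ-\epsilon d_i(\omega_t)$.

The remaining $M$ requests admit the following plan. Vehicle $j$ makes one trip to each heavy zone, taking $\phi(j)$ last. On that last trip it continues to the due zone of pair $j$. By the game's update rule, all trips can be filled exactly. This plan has $E_t=0$.

For a fixed selection, $E_t$ differs from the router's objective by a constant. The router's plan therefore also has $E_t=0$. It has no bad slot, and every seat has value zero. The slots thus hold all $M$ passengers, and the last drop-off occurs by time $2n$. Hence $v^{t+1}=0$, the hypothesis holds in the next period, and (2) gives $\mathcal C_t=C$.

*Step 3: Waste is permanent.* For an arbitrary joint policy, define

$$\Phi_t=\beta_t+\frac Q2|v^t|+\frac Q4(u_t-K),\qquad\text{so that }\Phi_0=0.$$

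Let $h_t$ be the number of light stops in the plan of period $t$. Every due zone must be visited, so $h_t\ge u_t$. Every light zone receives new requests, and it is due next period unless it is visited. Thus also $h_t\ge2K-u_{t+1}$.

Let $I_t$ be the total idle time of the fleet in period $t$. Then $|v^{t+1}|-|v^t|$ equals the total length of the plan plus $I_t-KT$. The length of a trip is one more than its number of stops. Using $QKT/2=M+QK/2$, we obtain

$$\Phi_{t+1}-\Phi_t=\frac Q2I_t+\sum_{\text{trips}}\Bigl(\frac Q2(1+g)-q\Bigr)+\frac Q4(h_t-u_t)+\frac Q4(h_t-2K+u_{t+1}), \tag{4}$$

where $g$ is a trip's number of heavy stops and $q$ is its load.

If $g=1$, the trip's term is its number of empty seats. If $g\ge2$, the term is at least $Q/2$. If $g=0$, it is at least $Q/2-4B\ge Q/4$. All terms in (4) are therefore nonnegative, and $\Phi_t$ never decreases.

Suppose that $\Phi_{t+1}<Q/4$. By (4), in every period $t'\le t$ there is no idle time, each trip has exactly one heavy stop, and $h_{t'}=u_{t'}=2K-u_{t'+1}$. Since $u_0=K$, these numbers all equal $K$. Each due zone is thus visited exactly once, and the other $K$ light zones are not visited. The unvisited zones are precisely the next due zones, so the visited ones are emptied.

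By induction, the two zones of each pair alternate. In period $t$, a single trip serves pair $j$, and it carries $\epsilon(s_j(\omega_{t-1})+s_j(\omega_t))$ passengers of that pair. It also follows that $o_{t+1}=0$ and that $\Phi_{t+1}$ is the number of empty seats on all trips planned so far.

*Step 4: The induced strategy.* Let $\sigma$ be the first $t$ with $\Phi_t\ge\epsilon$, and note that $\epsilon\le B<Q/4$. If $t+1<\sigma$, the strategy assigns parcel $j$ in period $t$ to the heavy zone on the trip serving pair $j$. Otherwise it moves arbitrarily. This rule uses only information available in period $t$.

Let $a_i^t$ count the empty seats on trips to heavy zone $i$ planned before period $t$. For $t<\sigma$ we have $0\le a_i^t<\epsilon$. We claim that

$$z_i^t=\epsilon x_i^t+a_i^t\qquad(t<\sigma). \tag{5}$$

This implies $x_i^t=\lfloor z_i^t/\epsilon\rfloor\ge0$, and hence $\sigma\le\tau$.

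The claim holds for $t=0$. Suppose it holds for $t$, and let $t+1<\sigma$. On each trip to zone $i$, the heavy passengers, light passengers, and empty seats add up to $Q$. Therefore (5) holds modulo $Q$ at $t+1$. Its left side lies in $[0,2B]$, since $\beta_{t+1}\le\Phi_{t+1}<\epsilon$. Its right side lies in $[-2B,3B]$, since $x^t\ge0$. As $Q>4B$, the two sides are equal.

*Step 5: The cost of waste.* Sum (2) with weights $\gamma^t$. Since $E_t\ge0$ and $\gamma\ge1/2$,

$$\sum_t\gamma^t(\mathcal C_t-C)\ge\sum_t\gamma^tG_t,\qquad G_t=\Bigl(2n+\frac1\gamma\Bigr)\beta_t-\Bigl(\frac1\gamma-1\Bigr)o_t+\frac{E_t+E_{t+1}}4 .$$

Here $2n+1/\gamma\in[T,T+1]$ and $1/\gamma-1\in[0,1]$.

If $v^t\ne0$ or $u_t>K$, then (3) gives $G_t\ge Q/8-(T+2)B\ge\epsilon T$. Otherwise $\beta_t\ge\Phi_t\ge0$, and there are two cases. If $\Phi_t\ge Q/4$, then $G_t\ge TQ/4-B\ge\epsilon T$. If $\Phi_t<Q/4$, then $o_t=0$ and $G_t\ge T\Phi_t$.

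Thus $G_t\ge0$ for all $t$, and $G_t\ge\epsilon T$ for $t\ge\sigma$. This proves (1). The bound on $J_1$ follows from the Abelian inequality $J_1\ge\limsup_{\gamma\uparrow1}J_\gamma$ for nonnegative costs. Since (i) and (1) hold on every sequence of scenarios, we may also condition on $\omega_0$. □

### 4.2 Transition Systems

A *transition system* has $k$ *cells* and $b-1$ *places*, each holding tokens, and $R$ transitions, where $b,R\ge2$. Each scenario $\omega$ has an *address*, which names a cell. It also specifies vectors $e_1(\omega),\dots,e_R(\omega)\in\mathbb Z^b$, each with entries summing to zero. We require that $\sum_re_r(\omega)$ not depend on $\omega$.

In period $t$, position 0 is the cell addressed by $\omega_t$, and positions $1,\dots,b-1$ are the places. After seeing $\omega_t$, the planner must fire exactly one transition $r$. This adds $e_r(\omega_{t-1})+e_r(\omega_t)$ to the positions. The planner loses if a count becomes negative.

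Let $U\ge1$ be an integer that bounds the total number of tokens and every norm $\|e_r(\omega)\|_1$. The next result shows that the number of parcels needed does not depend on the number of cells.

**Proposition 2** *There is a loading game with the same scenarios, one bin for each cell or place, $bR$ parcels, and $P=O_{b,R}(U)$, with the following property. From any nonnegative state with at most $U$ tokens, and for any $\omega_{t-1},\omega_t$, the game and the system have the same nonnegative successor states.*

**Proof.** We read positions modulo $b$. For $p=0,\dots,b-1$ and $r=1,\dots,R$, put

$$f_{p,r}(\omega)=3Ur-\sum_{p'=0}^{p}e_r(\omega)_{p'}>0,\qquad F_p=\sum_rf_{p,r}(\omega).$$

The numbers $F_p$ do not depend on $\omega$. Let $F=\sum_pF_p$, $\Lambda=F+U$, and $\Lambda_p=\Lambda(R+1)^p$. There is one parcel for each pair $(p,r)$, with

$$s_{p,r}(\omega)=\Lambda_p+f_{p,r}(\omega).$$

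The entry of $d(\omega)$ for the bin at position $p$ is

$$2\bigl((R-1)\Lambda_p+\Lambda_{p-1}+F_p\bigr),$$

and it is zero for all other cells. Then $|d(\omega)|=2|s(\omega)|$, and this number is $O_{b,R}(U)$ and independent of $\omega$.

Consider an assignment that leads to a nonnegative state. Each bin changes by at most $U$ in absolute value. The total size assigned to a bin, and its entry of $d$, each consist of a multiple of $2\Lambda$ and a remainder in $[0,2F]$. Since $2\Lambda>2F+U$, the two multiples agree.

A bin receives between zero and $R$ parcels with any given first index. By uniqueness of representation in base $R+1$, position $p$ receives $R-1$ parcels with first index $p$, one with first index $p-1$, and no others. The other cells receive nothing.

Let $(p,r_p)$ be the parcel sent to position $p+1$, and write $\bar f=f(\omega_{t-1})+f(\omega_t)$. Position $p$ changes by

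$$\bar f_{p-1,r_{p-1}}-\bar f_{p,r_p}.$$

Each $\bar f_{p,r}$ is within $2U$ of $6Ur$. If $r_{p-1}\ne r_p$, the change has absolute value at least $2U$, which is impossible. Hence all $r_p$ equal some $r$, and the change is $e_r(\omega_{t-1})_p+e_r(\omega_t)_p$. For $p=0$, this uses the fact that the entries of $e_r$ sum to zero.

Conversely, the assignment with all $r_p=r$ has exactly the effect of transition $r$. □

### 4.3 Verifiers

A *verifier* is a Turing machine with a fixed finite control and a tape with a fixed number of binary tracks. A run is specified by:

- an even tape length $\ell$ and the initial tape contents;
- a number $k$ of memory cells, each holding an $\ell$-bit integer that is initially zero;
- a nonempty set $W$ of integers in $[0,2^{\ell/2})$.

In addition to ordinary steps, a verifier can *guess* a bit, which the planner chooses. It can *draw* an independent uniform element of $W$ onto a track. It can *read* or *write* the cell whose index is on a track. It halts only by *rejecting*.

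The run is *safe* if some guessing strategy avoids rejection for all draws. It is *$Z$-doomed* if, under every guessing strategy, including randomized ones, the expected number of steps up to rejection is at most $Z$.

**Proposition 3** *For each verifier there are constants $n_0,K,c_1$ with the following property. From the specification of a run, one can construct, in time polynomial in $k$, $\ell$, and $|W|$, a loading game with $k+n_0$ bins, $K$ parcels, $k|W|$ scenarios, and*

$$k2^\ell\le|x^0|+P\le c_1k^22^\ell .$$

*If the run is safe, the game is safe. If the run is $Z$-doomed, every strategy has $\mathbf E\tau\le Z(k2^\ell)^{c_1}$.*

*If the verifier begins with a guess, that guess can be read from $x^1$. Both implications then also hold for the rest of the run, conditionally on the guess and on $\omega_0$.*

**Proof.** We construct a transition system and apply Proposition 2. The scenarios are the integers $\omega=i+kw$, with address $i\in\{0,\dots,k-1\}$ and $w\in W$. Call two tokens a *unit*. A transition whose vector $e$ is independent of the scenario then adds $e$ units. Let $A=4k^22^\ell$.

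*Control and counters.* The system runs a fixed program. Each control state has a place, and exactly one of these places holds a unit. A transition moves this unit from its source state to a different state. The planner therefore loses by firing it in any other state. No transition leaves the rejecting state. A guess is a choice between two transitions.

A counter consists of two places $X,\bar X$ that together hold $A$ units. Increments and decrements move one unit between them. To certify $X=0$, the program moves $A$ units from $\bar X$ to $X$ and then back. To certify $X>0$, it moves one unit from $X$ to $\bar X$ and then back. Exactly one of these branches avoids losing.

A fixed number of such counters can perform addition, multiplication, division, and comparison on numbers up to $A$, in $A^{O(1)}$ periods. We store each tape track and the head position in a counter. This implements the ordinary steps.

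*Draws.* A *sampling transition* adds $\omega_{t-1}+\omega_t$ to one cleared counter and $\omega_{t-1}^2+\omega_t^2$ to another. Its vector has the entries $\pm2\omega$ and $\pm2\omega^2$ at the corresponding places. The two scenarios are equal exactly when

$$(\omega_{t-1}+\omega_t)^2=2(\omega_{t-1}^2+\omega_t^2).$$

Both sides are below $A$. The program can therefore test for equality and recover the common scenario.

Each sampling transition is preceded by a forced transition that changes only the control state. The decision to sample thus precedes both scenarios. To draw a word, the program samples until the scenarios are equal and returns their $w$. This word is uniform conditionally on the history before the draw.

*Changing a cell.* A reservoir place initially holds $k2^\ell$ units. To add $\delta\in\{-1,1\}$ to cell $i$, the program makes repeated attempts. In each attempt, the planner chooses between a plain sampling transition and one that also moves $\delta$ units from the reservoir to the addressed cell.

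Call the attempt a *hit* if the two scenarios are equal and have address $i$. The program then checks that the second transition was chosen if and only if the attempt was a hit, and rejects otherwise. It stops after the first hit. The planner knows both scenarios when choosing and can comply. The only obstacle is a decrement of an empty cell, which loses.

*Reading and writing.* The program stores the sum of all cell values in a counter. To read, it processes the cells in turn. For each cell, the planner guesses an $\ell$-bit number, and the program decrements the cell that many times and then restores it. A guess above the true value loses.

The program accumulates the guesses and retains the one for the requested cell. It rejects unless their sum equals the stored sum. Since no guess is too large, equality means that all are correct. To write, the program reads the old value, changes the cell one unit at a time, and updates the stored sum.

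*Balancing.* Add two empty places and one further transition. Its vector is minus the sum of all other vectors on the old positions, and $(-1,1)$ on the new places. Firing it always loses, and $\sum_re_r(\omega)$ is now independent of $\omega$.

The numbers $b$ and $R$ depend only on the verifier, and $U=O(A)$. Proposition 2 gives the stated sizes.

If the run is safe, the planner follows a safe guessing strategy, complies in all subroutines, and never loses. Conversely, any play simulates the verifier correctly until it loses, under a guessing strategy that may use the other scenarios as random bits. Each sampling attempt succeeds with conditional probability at least $(k|W|)^{-2}$. A verifier step therefore takes $A^{O(1)}$ periods in conditional expectation. Summing over the steps gives $\mathbf E\tau\le ZA^{O(1)}$.

Finally, an initial guess is made in period 0 and determines which control place is occupied in $x^1$. No subsequent sample uses $\omega_0$. □

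## 5 Runtime Analysis

We now combine Propositions 1 and 3. For a fixed verifier, they give a unit instance with $k+c_0$ zones, where $c_0=n_0+2K$ is independent of $k$. Write $m=M/\epsilon$. This integer does not depend on $\epsilon$. It satisfies $m\ge k2^\ell$, and $m=O(2^\ell)$ for fixed $k$.

To cover coarse grids as well as fine ones, we state the bounds for instances with $\epsilon=m^\theta$, where $\theta\ge0$ is any fixed integer. The choice $\theta=0$ gives $\epsilon=1$ and $m=M$.

### 5.1 An Unconditional Lower Bound

**Theorem 1** *There is an absolute constant $c$ such that the following holds for all fixed $N\ge2c+2$ and $\theta\ge0$. Consider unit instances with $N$ zones, at most $c$ vehicles, at most $2N$ batches, and $\epsilon=m^\theta$. No algorithm performs any one of the following tasks on all these instances in time $O((M/\epsilon)^{N/2-c})$:*

*(a) Compute an $\epsilon$-estimate of the average cost.*

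*(b) Given the first batch, return the first selection of some joint policy with $J_1\le V_1^{\rm two}+\epsilon T/2$, where both costs are conditional on that batch.*

*(c) For a fixed $\gamma\in[1/2,1)$, decide whether $V_\gamma^{\rm two}$ is at most a given integer.*

**Proof.** Fix an integer $a\ge1$ and put $g=a+1$. We show that time $O(m^a)$ is impossible with $2g+c_0$ zones, for an absolute constant $c_0$.

*Indexed machines.* On an input of length $\ell$, an *indexed machine* has a finite control, a work tape of $\ell^2$ squares that initially contains the input, and a memory of $2^{g\ell}$ bits that are initially zero. One track of the first $g\ell$ squares holds a memory address. In each step, the machine reads the scanned symbol and the addressed bit, rewrites both, changes state, and moves its head. It has absorbing states *yes* and *no*.

A word-RAM computation with $O(\ell)$-bit words and $O(2^{a\ell})$ steps can be simulated in $2^{a\ell}\ell^{O(1)}$ steps and memory bits, by storing the words it touches in a binary trie. For large $\ell$, both quantities are below $2^{g\ell}$.

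*The verifier.* The verifier uses $k=2g$ cells and $W=\{0,1\}$. Its tape holds $g$ and an $\ell$-bit padded description $\zeta$ of an indexed machine. It examines the computation of that machine on input $\zeta$.

The verifier maintains a claim that a certain item has a certain value after $t$ steps. An item is the state, the head position, a tape square, or the memory bit at an address $\alpha$. The numbers $t$ and $\alpha$ occupy $g$ cells each, and everything else fits on the tape. The initial claim is that the state after $2^{g\ell}-1$ steps is *yes*.

If $t=0$, the verifier checks the claim directly. It rejects if the claim is false, and otherwise restarts from the initial claim.

If $t>0$, it decrements $t$ and asks the planner, by guesses, about the preceding configuration. It asks for the state, the head position, the scanned symbol, and the address bits one at a time. It then proceeds according to the item:

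- For a memory bit, it compares the address bits with $\alpha$ as they arrive, and asks for the old value of bit $\alpha$.
- For any other item, it stores the address bits in $\alpha$, and asks for the addressed bit and the old value of the item.

After each answer it draws a bit. If the bit is one, it *challenges* the answer, which becomes the new claim. If no answer is challenged, it computes the item's value from the answers. It rejects if this value differs from the claim, and otherwise restarts.

If the initial claim is true, truthful answers never lead to rejection, so the run is safe.

Now suppose the current claim is false. There are at most $g\ell+5$ questions. With probability at least $2^{-g\ell-5}$, the verifier passes over true answers and challenges the first false one, if there is any. It then either rejects or holds a false claim about an earlier time. A round that starts from a false claim therefore rejects with probability bounded away from zero, whatever the strategy and history. Rounds have bounded length, so the run is $Z$-doomed for some finite $Z$.

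The verifier does not depend on $g$ or $\zeta$, so its constants are absolute. By Propositions 1 and 3, a true initial claim gives $V_\gamma^{\rm two}\le C$ for all $\gamma$. A false one gives $\sigma<\infty$ almost surely under every policy, and hence $V_1^{\rm joint}\ge C+\epsilon T$. It also gives $\mathbf E\sigma\le Z'$ for one finite $Z'$ that is independent of the policy. By (1) and Jensen's inequality, $V_\gamma^{\rm two}\ge C+\epsilon T\gamma^{Z'}>C$ for $\gamma\in[1/2,1)$. Tasks (a) and (c) thus decide the claim.

For task (b), let the verifier begin by guessing whether the final state is *yes* or *no*, and keep this claim at all restarts. Suppose the machine halts in time, and fix any first batch. The correct guess is safe, so $V_1^{\rm two}\le C$. A policy as in (b) must then have $\sigma=\infty$ with positive probability, so its induced strategy makes the correct guess. This guess can be read from the first selection, because $x_i^1=\lfloor z_i^1/\epsilon\rfloor$.

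*Diagonalization.* Suppose an algorithm performs one of the tasks in time $O(m^a)$. Define an indexed machine $D$ as follows. On input $\zeta$, it builds the corresponding instance, runs the algorithm, and halts with the opposite of the answer indicated for machine $\zeta$ on input $\zeta$.

The instance has numbers of $O(\ell)$ bits and is built in $\ell^{O(1)}$ steps. Hence, for large $\ell$, machine $D$ halts in fewer than $2^{g\ell}$ steps within the available memory. Running $D$ on its own description, padded to a large even length, gives a contradiction.

Given $N$, take $a=\lfloor(N-c_0)/2\rfloor-1$ and add a zone without demand if necessary. The theorem follows for $c\ge\max\{K,\,c_0/2+2\}$, with the larger constants of the two verifiers. □

### 5.2 A Sharper Bound under SETH

SETH states that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$ (Impagliazzo and Paturi 2001). Under this hypothesis, the leading term of the exponent doubles, and the cost gap appears within polynomially many periods.

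**Theorem 2** *Assume SETH. There is an absolute integer constant $c$ such that the following holds for all fixed $N>c$ and $\theta\ge0$. No algorithm computes an $\epsilon$-estimate in time $O((M/\epsilon)^{N-c})$ on all unit instances with $N$ zones, at most $c$ vehicles, at most $m$ batches, $T\le M$, $\epsilon=m^\theta$, and $\gamma=1-m^{-c}$. The same holds with $\gamma=1$.*

**Proof.** Use the following verifier. It first guesses the contents of all $k$ cells and interprets their bits as a truth assignment. It then repeatedly draws a word from $W$, interprets it as a clause, and rejects if the assignment falsifies that clause. This verifier does not depend on $k$ or on the clause width. Let $c_0$ be its constant, and put $k=N-c_0$.

Given a nonempty $q$-CNF formula with $\nu$ variables, set $\ell=2\lceil\nu/(2k)\rceil$. A clause has a code of $O(q\log\nu)$ bits, which is at most $\ell/2$ for large $\nu$. Let $W$ be the set of clause codes. The instance is built in polynomial time, and it has $k|W|\le m$ batches and $T\le M$.

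If the formula is satisfiable, the run is safe. Every $\epsilon$-estimate is then at most $C+\epsilon T/5$.

If it is unsatisfiable, each draw leads to rejection with probability at least $1/|W|$. The run is then $Z$-doomed with $Z=(k+|W|)\ell^{O(1)}$. By Proposition 3, there is an absolute $c\ge c_0+1$ such that $\mathbf E\tau\le m^c/2$ for all strategies and all large $\nu$. For $\gamma=1-m^{-c}$, this gives

$$\mathbf E\gamma^\sigma\ge\mathbf E\gamma^\tau\ge1-(1-\gamma)\,\mathbf E\tau\ge\tfrac12 .$$

Proposition 1 yields $V_\gamma^{\rm joint}\ge C+\epsilon T/2$, and it yields the same bound for $\gamma=1$. Every $\epsilon$-estimate is then at least $C+3\epsilon T/10$.

An algorithm with runtime $O(m^{N-c})$, which is $O(m^{k-1})$, would therefore decide satisfiability in time $O(2^{(1-1/k)\nu})$ for every $q$. This contradicts SETH. □

### 5.3 A Matching Algorithm

The bound of Agussurja et al. (2018) pays $2N$ in the exponent for states and another $2N$ for selections. With listed batches and joint decisions, a single vector of counts suffices.

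**Theorem 3** *Let $\gamma<1$, and let $T$ and all travel times be at most $L$. For some*

$$\eta=O\!\left(\frac1{1-\gamma}\log\frac{2ML}{1-\gamma}\right),$$

*one can compute $V_\gamma^{\rm joint}$ within $1/5$, and a joint policy with $J_\gamma\le V_\gamma^{\rm joint}+1/5$, using*

$$O\!\left(\eta SKN^2(2M+1)^{N+1}(4\eta ML+1)^K\right)$$

*arithmetic operations.*

**Proof.** A plan carries at most $2M$ passengers, and each adds at most $2L$ to its length. All availability and drop-off times in period $t$ are therefore at most $4ML(t+1)$. Under every policy, $\mathcal C_t\le9M^2L(t+1)$. The periods from $\eta$ onward contribute at most

$$9M^2L\,\gamma^\eta\Bigl(\eta+\frac1{1-\gamma}\Bigr)$$

to $J_\gamma$, which is at most $1/5$ for an $\eta$ of the stated size. It suffices to optimize the first $\eta$ periods.

Let $Y_t(z,v)$ be their optimal remaining discounted cost before the batch of period $t$ is seen, with $Y_\eta=0$. Given $t$ and a batch $y$, we build the plan one passenger at a time.

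A node $(w,v,j,i,q)$ records the unassigned requests $w$, the vehicle clocks $v$, the vehicle $j$ being routed, its location $i$, and the number $q$ of passengers assigned to its current trip. There are four kinds of move:

1. If $q<Q$, deliver one passenger to a zone $i'$ with $w_{i'}>0$. Advance $v_j$ by the travel time from $i$ to $i'$, which is zero if $i'=i$. Pay the new value of $v_j$, and update $w$, $i$, and $q$.
2. If $q>0$, return to the hub, advance $v_j$, and set $q=0$.
3. If $q=0$ and $j<K$, pass to vehicle $j+1$.
4. If $q=0$, $j=K$, and $w\le y$, finish and pay $T|w|+\gamma Y_{t+1}(w,(v-T)^+)$.

The moves form an acyclic graph. Its complete paths from $(z+y,v,1,\text{hub},0)$ represent exactly the feasible selections and plans, with their costs. Thus $Y_t(z,v)$ is the average over $y$ of the shortest-path values of these nodes.

The moves do not depend on $z$, so one backward pass for each pair $(t,y)$ handles all backlogs. The pass involves at most $K(N+1)(2M+1)^{N+1}(4\eta ML+1)^K$ reachable nodes, each with $O(N)$ moves. This gives the stated count. □

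**Corollary 1** *For each sufficiently large fixed $N$, consider the discounted instances of Theorem 2 with $\epsilon=1$. A 1-estimate can be computed in time $O(M^{N+c'})$. Under SETH, it cannot be computed in time $O(M^{N-c})$. Both constants are independent of $N$.*

**Proof.** In these instances $K\le c$, and $S$, $L$, and $\eta$ are bounded by fixed powers of $M$. The values computed in Theorem 3 are rationals with common denominator $(SM^c)^{\eta+1}$, so each operation takes $M^{O(1)}$ time. The lower bound is Theorem 2. □

## 6 Conclusions

At an accuracy proportional to the grid width, the exponent in the runtime of last-mile ride-sharing must grow linearly with the number of zones. For the average cost, this requires no complexity assumption. For discounted estimates with $\epsilon=1$, a constant fleet, and a polynomial horizon, SETH fixes the exponent at $N$ up to an additive constant. The difficulty comes from the deferral decisions, since it persists when all travel times are equal.

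The results have limits. The constant $c$ is large, so they say nothing about instances with a handful of zones. The construction uses large vehicles, a fleet with no spare time, and correlated destinations within a batch. Its guaranteed relative cost gap is of order $\epsilon/M$, so it does not exclude constant-factor approximations. Finally, the matching algorithm optimizes over joint policies. Its policy is at least as good as the best two-level policy, up to the stated error, but we do not show that the two-level optimum itself can be approximated equally fast.
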